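# Chebyshev Thresholds for Sparse Multiple Kernel Learning with a Black-Box Solver

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the choice of $s$ out of $N$ kernels for regularized least squares when the kernels are reached only through a black-box solver, as in the MKL-GOMP algorithm of Sindhwani and Lozano. We count solver calls only and do not restrict the sample size. Let $\chi$ bound the eigenvalues of the normalized $s$-kernel linear systems, and put
$$\rho_k=\coth^2\big((2k+1)\operatorname{artanh}\chi^{-1/2}\big).$$
For fixed $s$, $\chi$ and $k\le s/2$, every approximation ratio above $\rho_k$ is attained with $O(N^k)$ calls to a sufficiently accurate solver, and every ratio below $\rho_k$ requires $\Omega(N^{k+1})$ calls. The lower bound holds in three settings: randomized algorithms with a solver of fixed positive tolerance; deterministic algorithms with an exact solver and boundedly many kernels per call; and, for large $s$, all deterministic algorithms with an exact solver. In the first two settings, exhaustive search is optimal up to a constant factor for ratio $\rho>1$ once $\chi>1+16\rho s^2$. In the same two settings, for $s\ge2$, no method with $o(N^2)$ calls improves the worst-case ratio of MKL-GOMP by more than a factor $9/2$.

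## 1 Introduction

Many algorithms for multiple kernel learning (MKL) are wrappers. They combine some kernels, pass the combination to an existing single-kernel solver, and use the answer to choose the next combination [13]. Sindhwani and Lozano [14] brought this design to the problem of choosing at most $s$ kernels from a dictionary of $N$. Their greedy method, MKL-GOMP, makes about $sN$ solver calls and needs no other access to the kernels. Exhaustive search uses the same interface and makes $\binom Ns$ calls. We ask what can be achieved between these extremes.

Earlier work on the quality of sparse solutions follows two lines. One gives guarantees for greedy selection and relaxations [3, 8, 15, 16]. The other gives conditional hardness. For example, Lin, Mirrokni and Woodruff [9] show, under a small-set expansion hypothesis, that efficient algorithms for sparse least squares cannot reduce their sparsity overhead to a sublinear power of the condition number. Such results concern running time and do not bound the information obtainable from a solver.

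Unconditional bounds are known for other interfaces. Kernel evaluations are counted in [2, 4]. Nemhauser and Wolsey [11] determined the best ratio for submodular maximization at each polynomial number of value queries, and Harshaw et al. [6] proved value-query hardness for weakly submodular functions. These bounds do not transfer to MKL. Their hard instances are general set functions, and a solver is much stronger than a value oracle: it accepts arbitrary labels and kernel weights, and it returns a whole vector. We know of no earlier lower bound for sparse MKL with this interface.

This paper locates the exact ratios at which the number of calls jumps from order $N^k$ to order $N^{k+1}$, for all $k\le s/2$, in the three models of Section 2 (the third for large $s$). The main ingredient is a dictionary in which all supports look alike, and one can be made much better by a change visible only through $k+1$ of its kernels together. A variant identifies when exhaustive search is necessary. Finally, we bound the ratio of MKL-GOMP from both sides.

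## 2 Querying an RKHS Dictionary

Let $K_1,\dots,K_N$ be the Gram matrices of the kernels on $l$ training points, let $y\in\mathbb R^l$ be the labels, and let $\lambda>0$. Regularized least squares with the kernel $\sum_{j\in S}k_j$, which is the refitting step of [14], has optimal value $\lambda y^T(\sum_{j\in S}K_j+\lambda lI)^{-1}y$.

Scale so that $\|y\|=1$ and put $A_j=K_j/(\lambda l)$. A set subscript denotes a sum, so $A_S=\sum_{j\in S}A_j$. Kernel selection becomes
$$\min_{|S|\le s}F(S),\qquad F(S)=y^T(I+A_S)^{-1}y. \tag{1}$$
Every tuple of positive semidefinite matrices arises from kernels on a finite input space. We often use the identity
$$\frac1{y^TM^{-1}y}=\min\{x^TMx:\ x^Ty=1\}\qquad(M\succ0), \tag{2}$$
whose unique minimizer is proportional to $M^{-1}y$.

Fix $\chi>1$ and write $L=\chi-1$. A dictionary is *$\chi$-conditioned* if $A_S\preceq LI$ whenever $|S|\le s$. Then $1/\chi\le F(S)\le1$. An algorithm has *ratio $\rho$* if, on every such dictionary, it returns a set of at most $s$ kernels whose value is at most $\rho$ times the optimum.

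The algorithm knows $y,N,s,\chi$, but not the matrices. In a *call* it submits weights $\gamma\in[0,\infty)^N$ and labels $r\in\mathbb R^l$. A solver of *tolerance* $\delta$ returns some $x$ with
$$\Big\|\Big(I+\sum_j\gamma_jA_j\Big)x-r\Big\|\le\delta\|r\|. \tag{3}$$
The solver is *exact* if $\delta=0$. Rescaling $\gamma$ amounts to changing the regularization parameter. Calls may be adaptive, and all other computation is free. We consider three models.

- **M1.** The algorithm may be randomized and may use arbitrary weights. It must succeed with probability $2/3$ with every solver of tolerance $\delta\in(0,1)$.
- **M2.** The algorithm is deterministic, the solver is exact, and each call has at most $b$ nonzero weights.
- **M3.** The algorithm is deterministic, the solver is exact, and the weights are arbitrary.

MKL-GOMP belongs to M2 with $b=s$.

The thresholds are
$$\rho_k=\coth^2((2k+1)\theta),\qquad \tanh\theta=\chi^{-1/2}. \tag{4}$$
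In particular, $\rho_0=\chi$ and $\rho_1=\chi(\chi+3)^2/(3\chi+1)^2$. The inequalities $\tanh(m\theta)\le m\tanh\theta$ and $\coth^2z\le1+z^{-2}$ give
$$\frac{\chi}{(2k+1)^2}\le\rho_k\le1+\frac{\chi}{(2k+1)^2}. \tag{5}$$
We will also use $\cosh2\theta=1+2/L$ and $\sinh 2\theta=2\sqrt\chi/L$.

## 3 Multiple Kernel Learning with a Polynomial Surrogate

The quantity $F(S)$ can be estimated from the moments $y^TA_S^ny$, a classical idea [5]. All moments of order at most $2k$, for all supports at once, are determined by $O(N^k)$ vectors.

Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m=2k+1$, and set
$$p(t)=\frac1{1+t}\left(1-\frac{\mathsf T_m(1-2t/L)}{\mathsf T_m(1+2/L)}\right)=\sum_{n=0}^{m-1}p_nt^n. \tag{6}$$
This is a polynomial because the bracket vanishes at $t=-1$.

---

► *Input*: labels $y$, sparsity $s$, depth $k$, a small step $t_0>0$.

► *Initialization*: $v_\emptyset=y$.

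► *Expansion*: for every word $w$ over $\{1,\dots,N\}$ of length less than $k$, and every $j$, call the solver with weights $t_0e_j$ and labels $v_w$. From its answer $x$, set $v_{jw}=(v_w-x)/t_0$.

► *Selection*: return a set $S$ with $|S|\le s$ that minimizes
$$\widehat F(S)=\sum_{n=0}^{2k}p_n\sum_{w\in S^{\lfloor n/2\rfloor}}\ \sum_{w'\in S^{\lceil n/2\rceil}}v_w^Tv_{w'}.$$

---

**Remarks:** The procedure makes $N+\dots+N^k$ calls in $k$ rounds, and each call involves one kernel. The selection step makes no calls, but it enumerates supports. The procedure serves to match our lower bounds, and we claim no saving in running time.

## 4 Theoretical Analysis

We first state the guarantee for this procedure. We then state the matching lower bounds and describe the dictionary behind them. Complete proofs are in the supplementary material at the end.

### 4.1 Upper Bound

**Theorem 1.** *Let $k\ge0$ and $\rho>\rho_k$. There is $\delta_0>0$, depending only on $s,k,\chi,\rho$, such that the procedure of Section 3 with $t_0=\sqrt{\delta_0}$ has ratio $\rho$ with every solver of tolerance at most $\delta_0$.*

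The reason is that $p$ approximates $1/(1+t)$ on $[0,L]$ with relative error $1/\cosh(2m\theta)$.

### 4.2 Matching Lower Bounds

**Theorem 2.** *Let $0\le k\le s/2$ and $1\le\rho<\rho_k$. There is $c=c(s,k,\chi,\rho)>0$ such that, for $N\ge4s^2$ and $l=\sum_{i\le k}\binom Ni$, every algorithm with ratio $\rho$ makes in the worst case at least*

*(a) $c\,\delta^2N^{k+1}$ calls in M1;*

*(b) $c\,N^{k+1}/b$ calls in M2;*

*(c) $c\,N^{k+1}$ calls in M3, provided $s\ge s_0(k,\chi,\rho)$.*

Suppose $\rho_{k+1}<\rho<\rho_k$, with $b$ fixed and $\delta$ fixed and small. Under the conditions of Theorem 2, the number of calls needed is then $\Theta(N^{k+1})$. In (b) and (c), the order of the sample size cannot be reduced, because $Nl$ exact calls reveal the whole dictionary.

**Theorem 3.** *Let $1\le\rho<(\chi-1)/(16s^2)$ and $N\ge4s^2$. Then bounds (a) and (b) of Theorem 2 hold with $k=s-1$. That is, the number of calls is at least $c\,\delta^2N^s$ in M1 and $c\,N^s/b$ in M2.*

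By Theorem 1 and (5), $O(N^{s-1})$ calls suffice when $\rho>1+\chi/(2s-1)^2$. So for $\rho\ge2$, exhaustive search becomes necessary when $\chi$ reaches order $\rho s^2$.

Chebyshev polynomials also govern the complexity of solving one linear system by matrix–vector products [12]. There, each further degree costs one product. Here any one system is solved in a single call, and each further pair of degrees multiplies the cost by $N$. The resulting staircase is analogous to that of [11].

Our models do not allow randomization together with an exact solver. This exclusion is necessary.

**Proposition 4.** *For $k\ge1$, a randomized algorithm with an exact solver attains any ratio above $\coth^2((2k+2)\theta)$, with probability $2/3$, using $O(N^k+N\log N)$ calls.*

### 4.3 The Hard Dictionary

Fix $k<s$. The training points are the subsets $T\subseteq\{1,\dots,N\}$ with $|T|\le k$, and $y=e_\emptyset$. Choose positive masses $\pi_0=1,\pi_1,\dots,\pi_k$ and positive conductances $g_0,\dots,g_k$. With $g_{-1}=0$, we require
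$$\max\Big\{\frac{2sg_i}{s-i},\ 2g_i+2g_{i-1}\Big\}\le\pi_i\quad(i<k),\qquad g_k+2g_{k-1}\le\pi_k. \tag{7}$$

For $x\in\mathbb R^l$, write $f(T)=x_T\big(\binom s{|T|}/\pi_{|T|}\big)^{1/2}$. Kernel $j$ joins each set to the set obtained by adding $j$:
$$x^TB_jx=L\sum_{i<k}\frac{g_i}{\binom si(s-i)}\sum_{|T|=i,\ j\notin T}\big(f(T)-f(T\cup\{j\})\big)^2. \tag{8}$$

Now let $R$ be a hidden set of $s$ kernels. For $j\in R$, put
$$\Delta^R_j=d\sum_{T\subseteq R\setminus\{j\},\ |T|=k}e_Te_T^T,\qquad d=\frac{Lg_k}{\pi_k(s-k)}\le L. \tag{9}$$
For $j\notin R$, put $\Delta_j^R=0$.

Under the $B_j$ alone, every support of size $s$ reduces to the same weighted path with a free end. Adding $\Delta^R$ grounds the end of the path belonging to $R$. The energies of the free and grounded paths are $H_0$ and $H_1$, where
$$H_\iota=\min_{f_0=1}\Big\{\sum_{i\le k}\pi_if_i^2+L\sum_{i<k}g_i(f_i-f_{i+1})^2+\iota Lg_kf_k^2\Big\}. \tag{10}$$

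**Lemma 5.** *Assume (7).*

*(i) $B_S+\Delta^R_S\preceq LI$ whenever $|S|\le s$.*

*(ii) Every $s$-set $S$ has $y^T(I+B_S)^{-1}y=1/H_0$. The vector $x^*=(I+B_R+\Delta^R_R)^{-1}y$ is constant on the $k$-subsets of $R$, and $y^Tx^*=1/H_1$.*

**Lemma 6.** *(i) If $k\le s/2$, there are weights satisfying (7) with $H_0=\sqrt\chi\tanh((2k+1)\theta)$ and $H_1=\sqrt\chi\coth((2k+1)\theta)$. Hence $H_1/H_0=\rho_k$.*

*(ii) If $k=s-1$, there are weights satisfying (7) with $H_1/H_0\ge L/(16s^2)$.*

The change (9) occupies a bounded number of the $\Theta(N^{k+1})$ pairs $(j,T)$ with $|T|=k$. The proofs show that it can be concealed from an algorithm that makes too few calls.

## 5 Worst-Case Study of MKL-GOMP

In our notation, MKL-GOMP holds a set $S$ and the residual $r=(I+A_S)^{-1}y$. It adds the kernel $j\notin S$ that maximizes $r^TA_j(I+A_j)^{-1}r$. We run it for $s$ steps with an exact solver.

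**Proposition 7.** *MKL-GOMP has ratio $(\chi+1)/2$. If $s\ge2$, $\chi\ge3$ and $N\ge2s$, its worst-case ratio is at least $(\chi-1)\frac{s-1}{2s-1}$.*

The upper bound uses the familiar greedy argument of [3], applied to $1/F$.

Expanding the formula for $\rho_1$ shows that $\rho_1\ge(\chi+1)/9$. Hence, for $s\ge2$, in M1 with fixed $\delta$ or M2 with fixed $b$, no method with $o(N^2)$ calls improves on the worst-case ratio of MKL-GOMP by more than $9/2$. For large $s$ and $\chi$, Theorem 1 approaches this improvement with $N$ calls.

The following table evaluates our bounds at $\chi=100$ and $s=10$.

| Method | Calls | Worst-case ratio |
|---|---|---|
| MKL-GOMP | about $10N$ | between 46.8 and 50.5 |
| Best possible | $O(N)$ | 11.71 |
| Best possible | $O(N^2)$ | 4.66 |
| Best possible | $O(N^3)$ | 2.72 |

## 6 Conclusion

In the models studied, the solver interface limits the quality of sparse kernel selection regardless of computing power. With order $N^k$ calls and $k\le s/2$, the optimal threshold is exactly $\rho_k$. Three cases remain open: the exact thresholds for $s/2<k<s$, model M3 for small $s$, and randomized algorithms with an exact solver, for which Proposition 4 shows that the answer is different.

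## Supplementary Material

### A. Proofs of Theorem 1 and Proposition 4

**Theorem 1.** Put $\tau=\mathsf T_m(1+2/L)=\cosh(2m\theta)$. On $[0,L]$ we have $|(1+t)p(t)-1|\le1/\tau$. By the spectral theorem, for $|S|\le s$,
$$(1-1/\tau)F(S)\le y^Tp(A_S)y\le(1+1/\tau)F(S).$$
Minimizing the middle expression therefore gives ratio $(\tau+1)/(\tau-1)=\coth^2(m\theta)$. If $v_{jw}=A_jv_w$ held exactly, the middle expression would equal $\widehat F(S)$.

It remains to control the errors. By (3), the answer to a call $(t_0e_j,r)$ is within $\delta_0\|r\|$ of $(I+t_0A_j)^{-1}r$. Hence
$$\|(r-x)/t_0-A_jr\|\le(\delta_0/t_0+t_0L^2)\|r\|=\sqrt{\delta_0}\,(1+L^2)\|r\|.$$
Each $v_w$ results from at most $k$ such steps, and the number of terms in $\widehat F(S)$ is bounded in terms of $s$ and $k$. So $\widehat F(S)\to y^Tp(A_S)y$ as $\delta_0\to0$, uniformly in $S$, $N$, $l$ and the dictionary. Since $F(S)\ge1/\chi$, a small enough $\delta_0$ gives ratio $\rho$. ∎

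**Proposition 4.** Use (6) with $m=2k+2$. With an exact solver, one call gives a product $A_jr$ to any desired accuracy. Besides the vectors $v_w$, we now need the $N^{2k+1}$ numbers $v_w^TA_jv_{w'}$, for words of length $k$, to a small constant additive error.

We use random probes, in the manner of [7]. For a standard Gaussian vector $z$, the variable $(v_w^Tz)\big((A_jz)^Tv_{w'}\big)$ has mean $v_w^TA_jv_{w'}$. Its variance is at most $2\|v_w\|^2\|A_jv_{w'}\|^2=O(1)$. A median of means over $O(\log N)$ shared probes estimates all these numbers simultaneously with probability $2/3$. Each probe costs $N$ calls. ∎

### B. Proofs of Lemmas 5 and 6

**Lemma 5.** (i) We have $\|x\|^2=\sum_T\pi_{|T|}f(T)^2/\binom s{|T|}$. Apply $(u-v)^2\le2u^2+2v^2$ in (8), and note that $\binom s{i-1}(s-i+1)=\binom si\,i$.

Let $|T|=i<k$ and $h=|T\cap S|$. In the resulting bound on $x^T(B_S+\Delta_S^R)x$, the coefficient of $Lf(T)^2/\binom si$ is at most
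$$2g_i\frac{s-h}{s-i}+2g_{i-1}\frac hi,$$
where the second term is absent for $i=0$. This is affine in $h\in[0,i]$, and (7) bounds it by $\pi_i$ at both endpoints.

For $|T|=k$, at most $s-k$ of the matrices $\Delta_j^R$ involve $T$. The coefficient is then at most $2g_{k-1}+g_k\le\pi_k$. Summing over $T$ proves (i).

(ii) Apply (2). For $j\in S$, each term of (8) joins two subsets of $S$, or two sets neither of which lies in $S$. So the minimizer vanishes outside the subsets of $S$. By uniqueness it is invariant under permutations of $S$, so $f(T)=f_{|T|}$ for $T\subseteq S$.

Level $i$ contains $\binom si$ subsets of $S$, and $\binom si(s-i)$ terms join it to level $i+1$. This gives (10) with $\iota=0$. The same argument applies to $B_R+\Delta^R_R$, where the second matrix contributes $Lg_kf_k^2$. ∎

**Lemma 6.** (i) Take $\pi_i=2$ for $i\ge1$, $g_i=1/2$ for $i<k$, and $g_k=1$. Condition (7) holds because $s/(s-i)\le2$ for $i\le s/2$. If $k=0$, then $H_0=1$ and $H_1=\chi$, as claimed.

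For $k\ge1$, the stationarity equations of (10) are
$$f_{i-1}+f_{i+1}=2\cosh(2\theta)f_i\quad(1\le i\le k),\qquad f_{k+1}:=(-1)^\iota f_k.$$
With $m=2k+1$, their solutions are
$$f_i=\frac{\cosh((m-2i)\theta)}{\cosh m\theta}\quad(\iota=0),\qquad f_i=\frac{\sinh((m-2i)\theta)}{\sinh m\theta}\quad(\iota=1).$$
At a stationary point the value of (10) is $1+\frac L2(1-f_1)$. For $\iota=0$ we have $f_1=\cosh2\theta-\sinh2\theta\tanh m\theta$, so the value is $\sqrt\chi\tanh m\theta$. For $\iota=1$, the same calculation holds with $\coth$ in place of $\tanh$.

(ii) Take $g_i=\frac12\sqrt{(s-i)/s}$, and $\pi_i=1/g_i$ for $i\ge1$. Then $2g_i\le1$ and $2sg_i/(s-i)=1/(2g_i)$. Since $g_0=1/2$ and $\pi_i\ge2$ for $i\geq1$, condition (7) holds. Also
$$\sum_{i<s}1/g_i=2\sqrt s\sum_{n\le s}n^{-1/2}\le4s.$$
The choice $f\equiv1$ gives $H_0\le4s$. For $H_1$, put $f_s=0$. The differences $f_i-f_{i+1}$ sum to 1, so Cauchy–Schwarz gives $H_1\ge L/(4s)$. ∎

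### C. Proofs of Theorems 2 and 3

Choose the weights from Lemma 6, so that $\rho<H_1/H_0$. Fix $\eta\in(0,1/3)$ with
$$1/H_0-6\eta L>\rho\,(1/H_1+6\eta L). \tag{11}$$
For Theorem 2, we can choose $\eta$ independently of $s$. Put $\sigma=\eta L/s$ and define the *reference dictionary*
$$A_j^0=(1-3\eta)B_j+2\sigma I.$$
It is $\chi$-conditioned by Lemma 5(i).

**Lemma 8.** *Let $D_j$ and $E_j$ be symmetric matrices with the following properties:*

- *$D_j=0$ for $j\notin R$, and $-\sigma I\preceq D_j\preceq\Delta_j^R$ for all $j$;*
- *$D_jx=\Delta_j^Rx$ whenever $x$ is constant on the $k$-subsets of $R$;*
- *$\|E_j\|\le\sigma$ for all $j$.*

*Then $A_j=A_j^0+(1-3\eta)(D_j+E_j)$ is a $\chi$-conditioned dictionary. Moreover, $F(S)>\rho F(R)$ for every $S$ disjoint from $R$ with $|S|\le s$.*

*Proof.* The term $2\sigma I$ makes each $A_j$ positive semidefinite. By Lemma 5(i), $A_S\preceq((1-3\eta)L+3s\sigma)I=LI$ for $|S|\le s$.

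The vector $x^*$ of Lemma 5 has $\|x^*\|\le1$ and $D_Rx^*=\Delta_R^Rx^*$. Therefore
$$(I+A_R)x^*-y=\big(-3\eta(B_R+\Delta^R_R)+2s\sigma I+(1-3\eta)E_R\big)x^*,$$
and this vector has norm at most $6\eta L$. Multiplying by $y^T(I+A_R)^{-1}$ gives $F(R)\le1/H_1+6\eta L$.

Since $F$ decreases under inclusion, we may enlarge $S$ to an $s$-set disjoint from $R$. The same computation with $(I+B_S)^{-1}y$ in place of $x^*$ gives $F(S)\ge1/H_0-6\eta L$. Now apply (11). ∎

Consider an algorithm that makes at most $Q$ calls. Fix its random choices, if any, and run it on the reference dictionary with exact answers. Let the calls be $(\gamma^t,r^t)$, the answers $x^t$, and the output $\widehat S$.

Independently, draw $R$ uniformly among the $s$-sets. For $|T|=k$ and $j\notin T$,
$$\Pr[R\cap\widehat S\ne\emptyset]\le s^2/N\le\tfrac14,\qquad \Pr[T\cup\{j\}\subseteq R]\le(s/N)^{k+1}. \tag{12}$$
In each model we build a dictionary as in Lemma 8 for which the same answers are valid.

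**(a) Model M1.** This is a hybrid argument in the spirit of [1]. Take $D_j=\Delta_j^R$ and $E_j=0$. For this dictionary, use the solver that returns the reference answer whenever it satisfies (3), and the exact answer otherwise.

The residual of the reference answer $x^t$ is $(1-3\eta)\sum_{j\in R}\gamma_j^t\Delta_j^Rx^t$. By Cauchy–Schwarz, (9) and (12),
$$\mathbb E\Big\|\sum_{j\in R}\gamma^t_j\Delta_j^Rx^t\Big\|^2\le sL^2(s/N)^{k+1}\|\gamma^t\|_2^2\,\|x^t\|^2.$$
Since $A_j^0\succeq\sigma I$, we have $\|r^t\|\ge\sigma\|\gamma^t\|_1\|x^t\|$. By Markov's inequality, $x^t$ violates (3) with probability at most $s^3\eta^{-2}\delta^{-2}(s/N)^{k+1}$.

If $Q\le c\,\delta^2N^{k+1}$ with $c$ small enough, all answers are valid with probability at least $3/4$. By (12) and Lemma 8, the algorithm then fails with probability at least $1/2$ over $R$. Averaging over its random choices gives a fixed $R$ on which it fails with probability at least $1/2$.

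**(b) Model M2.** Let $P_j$ be the orthogonal projection onto the span of $\{x^t:\gamma_j^t>0\}$. Then $\sum_j\operatorname{rank}P_j\le bQ$. Take $D_j=\Delta_j^R$, and define $E_j$ by
$$D_j+E_j=(I-P_j)\Delta_j^R(I-P_j).$$
We have $\gamma_j^t(D_j+E_j)x^t=0$ for all $j$ and $t$, so every answer remains exact. Also $\|E_j\|\le2\|P_j\Delta_j^R\|_F$, and (12) gives
$$\mathbb E\sum_j\|P_j\Delta_j^R\|_F^2\le L^2(s/N)^{k+1}\sum_j\sum_T\|P_je_T\|^2\le L^2(s/N)^{k+1}\,bQ.$$
If $bQ\le cN^{k+1}$ with $c$ small enough, then with probability at least $1/2$ all $\|E_j\|\le\sigma$. By (12), some such $R$ is disjoint from $\widehat S$. The algorithm fails on the corresponding dictionary by Lemma 8.

Parts (a) and (b) use only (7) and $\rho<H_1/H_0$. With the weights of Lemma 6(ii), they prove Theorem 3.

**(c) Model M3.** A call may now involve every kernel, so the projections $P_j$ can be too large. We replace the diagonal perturbation by one that ranges over many more dimensions as $R$ varies.

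Assume $s\ge2k+2$. For $j\in R$, let $W_j$ be the matrix on the $k$-subsets of $R\setminus\{j\}$ with entry $1/\binom{s-1-k}{k}$ at disjoint pairs and zero elsewhere. Extend it by zero to all other coordinates.

For $k\ge1$ and $n\ge2k$, the disjointness (Kneser) graph on the $k$-subsets of an $n$-set has degree $\binom{n-k}k$ and least eigenvalue $-\binom{n-k-1}{k-1}$ [10]. So, on its own coordinates, $W_j$ fixes constant vectors and has spectrum in $[-k/(s-1-k),\,1]$. This also holds for $k=0$, when $W_j$ is the scalar 1.

Put $D_j=dW_j$ for $j\in R$, and $D_j=0$ otherwise. These matrices satisfy the hypotheses of Lemma 8 as soon as
$$\frac{k}{(s-k)(s-1-k)}\le\frac\eta s.$$
This holds for $s\ge s_0(k,\chi,\rho)$.

Consider the space of $N$-tuples $X=(X_j)$ of symmetric matrices indexed by the $k$-subsets of $\{1,\dots,N\}$, with the Frobenius inner product. We extend these matrices by zero to the other training points. The conditions
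$$\sum_j\gamma_j^tX_jx^t=0\qquad\text{for all }t \tag{13}$$
amount to at most $Q\binom Nk$ linear equations. Let $\mathcal P$ project onto the orthogonal complement of their solution space, and put $E=-\mathcal PD$. Then $D+E$ satisfies (13), so every answer remains exact.

It remains to bound $E$. For each set $U$ of size $2k+1$, let $Z^U$ be the tuple whose $j$th matrix has entry 1 at $(T,T')$ exactly when $U$ is the disjoint union of $T$, $T'$ and $\{j\}$. These tuples have disjoint supports and a common norm $\zeta$ depending only on $k$. Hence
$$\sum_U\|\mathcal PZ^U\|_F^2\le\zeta^2\operatorname{rank}\mathcal P\le \zeta^2Q\binom Nk.$$
Moreover, $D=d\binom{s-1-k}k^{-1}\sum_{U\subseteq R}Z^U$. By Cauchy–Schwarz and the uniformity of $R$,
$$\mathbb E\|E\|_F^2\le L^2\binom s{2k+1}^2\zeta^2\,\frac{Q\binom Nk}{\binom N{2k+1}}\le C(s,k,\chi)\,\frac{Q}{N^{k+1}}.$$
If $Q\le cN^{k+1}$ with $c$ small enough, then $\|E\|_F\le\sigma$ with probability at least $1/2$. We conclude as in (b). ∎

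### D. Proof of Proposition 7

Let $H(S)=1/F(S)$, and let $v$ be the minimizer in (2) for $M=I+A_S$. It is a multiple of the residual, so the algorithm maximizes the score $v^TA_j(I+A_j)^{-1}v$.

For $z\perp y$ we have $(v+z)^T(I+A_S)(v+z)\ge H(S)+\|z\|^2$. Hence
$$H(S\cup\{j\})-H(S)\ge\min_{z\in\mathbb R^l}\big\{\|z\|^2+(v+z)^TA_j(v+z)\big\}=v^TA_j(I+A_j)^{-1}v.$$
Every score is at least $v^TA_jv/\chi$.

Let $S^*$ be optimal and put $H^*=H(S^*)$. Using $v$ in (2) for $S^*$ gives
$$H^*\le H(S)+\sum_{j\in S^*\setminus S}v^TA_jv.$$
So each step multiplies $H^*-H(S)$ by at most $1-1/(s\chi)$. We have $H(\emptyset)=1$ and $e^{-1/\chi}\le\chi/(\chi+1)$. The output $\widehat S$ therefore satisfies $H(\widehat S)\ge(H^*+\chi)/(\chi+1)$. Since $H^*\le\chi$, it follows that $H^*/H(\widehat S)\le(\chi+1)/2$.

For the lower bound, take $l=s$ and $y=s^{-1/2}(1,\dots,1)$. Let $A_j=(\chi-2)e_je_j^T$ for $j\le s$. Add $s$ copies of $yy^T/(s-1)$, and let any remaining kernels be zero.

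The copies alone have total norm at most $s/(s-1)\le2\le L$. A support containing a coordinate kernel has at most $s-1$ copies, so its sum has norm at most $\chi-2+1=L$. The dictionary is thus $\chi$-conditioned.

As long as only copies have been selected, $v=y$. A copy then scores $1/s$, while a coordinate kernel scores $(\chi-2)/((\chi-1)s)$. The algorithm therefore selects all $s$ copies and ends with $H=(2s-1)/(s-1)$. The coordinate kernels together give $H=\chi-1$. ∎
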